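# ON THE NECESSITY OF SUPERADDITIVITY IN CONTRAST FUNCTIONS FOR BLIND SEPARATION OF SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pham showed that a superadditive scale functional $Q$ yields a contrast function for blind source separation. We study the converse, for positive functionals whose contrast is valid for all sources in a class closed under affine maps and independent sums. Superadditivity is not necessary, but it can fail only by a constant factor. If the contrast is valid for every number of sources, then $\sum Q^2(X_i)\le e\,Q^2(\sum X_i)$ for independent $X_i$. The constant cannot be lowered below 2, and no fixed number of sources gives any constant. For symmetric sources, validity for two sources is enough, and the best constant is exactly $4/3$. The examples showing sharpness are continuous and discriminating. They come from an extension theorem, which also gives, for each $K\ge2$, a contrast valid for $K$ sources but not for $K+1$. Convolutive mixtures of linear processes are also treated.

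## 1. INTRODUCTION

In blind source separation one observes $\mathbf{AS}$, where $\mathbf A$ is an unknown invertible matrix and $\mathbf S$ has $K$ independent components. One seeks $\mathbf B$ such that $\mathbf Y=\mathbf{BAS}$ reproduces the sources up to order and scale. A criterion is a *contrast* if it is minimized at separation, and is *discriminating* if it is minimized only there [2]. Pham [1] considered the criteria

$$\sum_{k=1}^K\log Q(Y_k)-\log|\det\mathbf B|,\tag{1}$$

where $Q$ is a functional of class II in the sense of Huber [3], that is, $Q(aY+b)=|a|Q(Y)$. He showed that (1) is a contrast when $Q$ is *superadditive*, meaning that $Q^2(X+Y)\ge Q^2(X)+Q^2(Y)$ for independent $X,Y$. It is discriminating if $Q>0$ and this inequality is strict for nonzero multiples of distinct sources. The method covers the entropy, the Fisher information and the range.

We ask whether the method is exhaustive: must every $Q$ for which (1) is a contrast be superadditive? Particular functionals have been tested since [1], and Rényi's entropies, for instance, do not give contrasts in general [4]. But we know of no converse. The case of the entropy shows what a converse would mean. There the contrast property only says that mutual information is nonnegative, while superadditivity is the entropy power inequality [5].

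We show that the converse is false, but true up to a constant. A functional giving a contrast for every $K$ is within a factor $\sqrt e$ of a superadditive one. On symmetric sources, a functional giving a contrast for $K=2$ is within a factor $2/\sqrt3$ of a superadditive one, and this factor is optimal. To prove optimality, we determine which values a contrast can approximately take on a finite, factor-closed family of discrete distributions. This reduces the construction of contrasts to bounds on determinants.

The optimal factor for general sources is not determined here: it lies between $\sqrt2$ and $\sqrt e$. Our examples are meant to mark the limits of the theory, and are not proposed as separation algorithms.

## 2. THE CONVERSE FOR INSTANTANEOUS MIXTURES

Let $\mathcal D$ be a class of nondegenerate distributions, closed under independent sums and under the maps $Y\mapsto aY+b$, $a\ne0$. Let $Q:\mathcal D\to(0,\infty)$ be of class II. We call $Q$ a *$K$-contrast* ($K\ge2$) if

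$$|\det\mathbf C|\prod_{j=1}^KQ(S_j)\le\prod_{k=1}^KQ(Y_k),\qquad\mathbf Y=\mathbf{CS},\tag{2}$$

for all invertible $\mathbf C$ and all independent $S_j$ with distributions in $\mathcal D$. With $\mathbf C=\mathbf{BA}$, this says exactly that (1) is a contrast. Adding unmixed sources shows that (2) then also holds for fewer sources. We call $Q$ a *universal contrast* if (2) holds for every $K$.

Taking the outputs $X+Y$ and $Y$ in (2) gives, for independent $X,Y$,

$$Q(X+Y)\ge Q(X).\tag{3}$$

### 2.1. Symmetric sources

**Proposition 2.1** *Let $Q$ be a 2-contrast on a class of symmetric distributions. For independent $X_1,\dots,X_n$ in this class,*

$$\sum_{i=1}^nQ^2(X_i)\le c_n\,Q^2\Big(\sum_{i=1}^nX_i\Big),\qquad c_n=1+\frac14+\dots+\frac1{4^{n-1}}<\frac43 .\tag{4}$$

*Proof.* Let $X,Y$ be independent with $x=Q^2(X)\ge y=Q^2(Y)$, and put $z=Q^2(X+Y)$. By symmetry $Q(X-Y)=Q(X+Y)$. So (2), with outputs $X+Y$ and $X-Y$, gives $z\ge2\sqrt{xy}$. Together with (3),

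$$z\ge\max(x,2\sqrt{xy})\ge(2x+4y)/3.\tag{5}$$

The last inequality is clear if $4y\le x$. Otherwise it follows from

$$2\sqrt{xy}-(2x+4y)/3=\tfrac23(\sqrt x-\sqrt y)(2\sqrt y-\sqrt x).$$

Put $x_i=Q^2(X_i)$ and $F=Q^2(\sum X_i)$, and consider the quantity $\sum x_i+\frac13\min x_i$. Replace the two variables with the smallest values $y\le x$ by their sum. The new minimum is at least $x$, so the quantity changes by at least $z-x-y+(x-y)/3$. This is nonnegative by (5). Repeating until one variable is left, we get

$$\sum x_i+\tfrac13\min x_i\le\tfrac43F.$$

If $\min x_i\ge4^{1-n}F$, this gives (4). Otherwise remove the variable with the smallest value. Induction and (3) then give $\sum x_i\le c_{n-1}F+4^{1-n}F=c_nF$. ∎

The use of $X\pm Y$ is familiar for the entropy, see [6]. The rule $\max(x,2\sqrt{xy})$ is that of the geometric Huffman coding of Böcherer and Mathar [7]. Their bound on its loss corresponds to the constant 2 in place of $c_n$.

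### 2.2. General sources

Without symmetry we cannot change signs. We mix many copies of each variable instead.

**Proposition 2.2** *Let $Q$ be a universal contrast on $\mathcal D$. For independent $X_1,\dots,X_n$ in $\mathcal D$,*

$$\sum_{i=1}^nQ^2(X_i)\le e\,Q^2\Big(\sum_{i=1}^nX_i\Big).\tag{6}$$

*Proof.* Take positive integers $r_i$ with sum $r$. As sources, take independent copies $X_{i,0},\dots,X_{i,r_i}$ of each $X_i$. As outputs, take the $n$ variables $X_{i,0}$ and $r$ sums of the form $\sum_iX_{i,l_i}$. Each sum is distributed as $\sum X_i$. Up to sign, $\det\mathbf C$ is the determinant of the $r\times r$ matrix $\mathbf F$ recording which $X_{i,l}$, $l\ge1$, occur in which sum.

Choose all the indices $l_i$ independently and uniformly in $\{0,\dots,r_i\}$. The rows of $\mathbf F$ are then independent copies of a vector $v$. Expanding the determinant gives

$$\mathrm E(\det\mathbf F)^2=r!\,\det\mathrm E(vv^{\mathrm T})\ge r!\,\det\mathrm{cov}(v)=r!\prod_i(r_i+1)^{-(r_i+1)},$$

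since $\mathrm{cov}(v)$ is block diagonal with multinomial blocks. Fix a choice of indices for which $(\det\mathbf F)^2$ is at least this large. With $x_i=Q^2(X_i)$, inequality (2) gives

$$Q^{2r}\Big(\sum X_i\Big)\ge r!\prod_ix_i^{r_i}(r_i+1)^{-(r_i+1)}.$$

Take $r$-th roots and let $r\to\infty$ with $r_i/r\to p_i=x_i/\sum_jx_j$. By Stirling's formula the right side tends to $e^{-1}\prod(x_i/p_i)^{p_i}=e^{-1}\sum x_i$. ∎

The factor $r!/r^r$ behind the constant $e$ is the one in the volume bound of Dvoretzky and Rogers [8].

**Proposition 2.3** *For every universal contrast $Q$ on $\mathcal D$ there is a superadditive functional $\tilde Q$ of class II with $Q\le\tilde Q\le\sqrt e\,Q$. If $\mathcal D$ consists of symmetric distributions, a 2-contrast suffices and $\sqrt e$ may be replaced by $2/\sqrt3$.*

*Proof.* Let $\tilde Q^2(X)$ be the supremum of $\sum Q^2(X_i)$ over all ways of writing the distribution of $X$ as that of a finite independent sum of members of $\mathcal D$. Concatenating decompositions shows that $\tilde Q$ is superadditive. The bounds follow from (6) and (4). ∎

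Conversely, $Q\le\tilde Q\le cQ$ with $\tilde Q$ superadditive implies (6) with $c^2$ in place of $e$. The best factors here are thus the square roots of the best constants above. These three proofs also apply to random vectors, and hence to the functionals of joint distributions in [1].

### 2.3. Contrasts with prescribed values

Let $\mathcal M$ be the class of nondegenerate distributions with moments of all orders, and let $\sigma$ denote the standard deviation. A functional on $\mathcal M$ is *continuous* if it is continuous under convergence in distribution together with convergence of all moments. A contrast is *discriminating* if, whenever at most one source is Gaussian, equality in (2) forces $\mathbf C$ to be a scaled permutation.

The *type* of $T$ is the set of distributions of $aT+b$, $a\ne0$. A *factor* of $T$ is a variable $X$ such that $T$ is distributed as $X+X'$ for some $X'$ independent of $X$.

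**Proposition 2.4** *Let $\mathcal T$ be a finite union of types of nondegenerate finitely supported distributions, containing all nondegenerate factors of its members. Let $q$ be a positive functional of class II on $\mathcal T$, and let $2\le K\le\infty$, where $K=\infty$ means universal. The following are equivalent.*

*(a) For every $\epsilon>0$ there is a continuous discriminating $K$-contrast $Q$ on $\mathcal M$ with $|\log(Q/q)|\le\epsilon$ on $\mathcal T$.*

*(b) Whenever finitely many independent $S_j$ and sums $Y_k=\sum_jc_{kj}S_j$ all belong to $\mathcal T$, every minor of order at most $K$ of the matrix $[\,c_{kj}\,q(S_j)/q(Y_k)\,]$ has modulus at most 1.*

*Proof.* Assume (a). Apply (2) to a nonsingular square submatrix of $[c_{kj}]$, restore the omitted terms of the $Y_k$ by (3), and let $\epsilon\to0$. This gives (b).

Now assume (b). We shall lower $\sigma$ in small neighbourhoods of the types in $\mathcal T$.

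*Step 1: making room in (b).* Let $R$ denote the range. Let $\tau>0$ be the least ratio, over $\mathcal T$, of the smallest gap between atoms to the range. A nondegenerate factor $X$ of $T\in\mathcal T$ has $R(X)\ge\tau R(T)$, because $R(X)$ is a difference of two atoms of $T$.

The range is additive. So in each row of $[c_{kj}R(S_j)/R(Y_k)]$ the nonzero entries have moduli at least $\tau$, and these moduli sum to 1. In particular there are at most $1/\tau$ of them. Call the row *mixed* if there are at least two. Its Euclidean length is then at most $\sqrt{1-\tau}$.

Replace $q$ by $q^{1-\alpha}R^\alpha$, with $\alpha>0$ small. The modulus of each minor becomes the weighted geometric mean of those for $q$ and $R$. By Hadamard's inequality we may therefore assume that, for some $\theta<1$,

$$\text{a minor in (b) involving }m\text{ mixed rows has modulus at most }\theta^m.\tag{7}$$

*Step 2: a distance which increases when noise is added.* From now on, variables named $S,T,Y$ have mean 0 and variance 1. Let $T\in\mathcal T$ have $N$ atoms, and let $P$ be the monic polynomial of degree $N$ vanishing at them. For a constant $M>0$ put

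$$d(Y)=\sum_{k<N}|\mathrm EY^k-\mathrm ET^k|+M\,\mathrm EP(Y)^2 .$$

Then $d(Y)\to0$ if and only if $Y\to T$ in distribution with $Y^{2N}$ uniformly integrable. Indeed, $P(y)^2\ge y^{2N}/2$ for large $|y|$, and a distribution on the $N$ atoms is determined by its first $N-1$ moments.

We claim that $M$ can be chosen with the following property. If $Y=aS+W$, where $W$ is centred and independent of $S$, and if $d(S)$ and $1-a\geq0$ are small enough, then

$$d(S)\le d(Y).\tag{8}$$

Put $w=\mathrm E(W^2+W^{2N})$. Then $1-a\le w$, and $\mathrm E|W|^j\le w$ for $2\le j\le2N$. By the binomial formula, $\sum_{k<N}|\mathrm EY^k-\mathrm ES^k|\le Cw$, with $C$ depending only on $T$.

The polynomial $\phi_0(r)=\mathrm EP(T+r)^2$ has degree $2N$, vanishes only at $r=0$, and has a zero of order exactly two there. Hence $\phi_0(r)\ge c(r^2+r^{2N})$ for some $c>0$. As $d(S)\to0$ and $a\to1$, the coefficients of $\mathrm EP(aS+r)^2$ tend to those of $\phi_0$. Since $\mathrm EW=0$, we get

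$$\mathrm EP(Y)^2-\mathrm EP(aS)^2\ge(c-o(1))\,w.$$

The derivative of $\mathrm EP(aS)^2$ in $a$ tends to $2\,\mathrm E[TP(T)P'(T)]=0$. Thus $\mathrm EP(aS)^2-\mathrm EP(S)^2=o(w)$, and $M=2C/c$ proves the claim.

*Step 3: stability of decompositions.* Consider a sequence of finite independent sums $Y=\sum c_jS_j$, of arbitrary lengths, with $d(Y)\to0$. Every partial sum is a conditional expectation of $Y$, so the $2N$-th powers of the partial sums are uniformly integrable. Any limit in distribution of partial sums is a factor of $T$, and the variances converge. By Step 1, the nondegenerate factors of $T$ have variance at least some $v_0>0$.

Order the terms by decreasing $|c_j|$, and pass to a subsequence along which each $c_j$ has a limit $a_j$. A nonzero $a_j$ satisfies $a_j^2\ge v_0$, so there are finitely many, say $l$. The remaining coefficients tend to zero uniformly. Their sum of squares also tends to zero, since otherwise we could form partial sums with limiting variance in $(0,v_0)$.

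Along a further subsequence, $S_1,\dots,S_l$ therefore converge, with their first $2N$ moments, to members of $\mathcal T$. The independent sum of these limits with coefficients $a_j$ is distributed as $T$. If $l\ge2$, each limit has fewer atoms than $T$.

*Step 4: the functional.* Let $T_1,\dots,T_p$ represent the types, in nondecreasing order of their number of atoms. Let $d_t$ be the distance of Step 2 for $T_t$, and put $D_t(Y)=\min\{d_t(Y),d_t(-Y)\}$.

Choose $\eta\in(0,1)$ with $(\theta+\eta)(1+\eta)^{2/\tau}\le1$. Multiplying $q$ by a constant, we may assume that $G_t=-\log q(T_t)$ satisfies $e^{-G_t}\le\eta$ for all $t$. Then choose $\delta>0$ with $2\delta e^{G_t}\le\eta$ for all $t$.

Fix disjoint weak neighbourhoods of the distinct distributions among the $\pm T_t$. We choose $\delta_1,\dots,\delta_p>0$ in turn, with two requirements.

First, each $Y$ with $D_t(Y)\le2\delta_t$ must lie in the neighbourhood of $T_t$ or of $-T_t$. We denote that distribution by $\bar Y$.

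Second, if such a $Y$ is an independent sum $\sum c_jS_j$, the vector $c$ must be within distance $\delta$ of a vector $a$ of one of two kinds:

- *Simple:* $a$ has a single nonzero entry $a_j=\pm1$, and $D_t(S_j)\le D_t(Y)$.
- *Mixed:* $a$ has at least two nonzero entries. For each of them, $D_s(S_j)\le\delta_s$ for some $s<t$. The independent sum $\sum a_j\bar S_j$ is distributed as $\pm T_t$.

Such a $\delta_t$ exists. Otherwise there would be a sequence of exceptions with $D_t(Y)\to0$, and after changing signs we could assume $D_t(Y)=d_t(Y)$. By Step 3, a subsequence would eventually be mixed if $l\ge2$, and simple, by (8), if $l=1$.

Let $\chi$ be continuous and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define

$$G(Y)=\sum_tG_t\,\chi\big(D_t(Y)/\delta_t\big),$$

and extend $G$ to $\mathcal M$ by affine invariance. At most one term of this sum is nonzero. The functional $Q_0=\sigma e^{-G}$ is continuous, of class II, and equal to $q$ on $\mathcal T$.

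*Step 5: the contrast inequality.* With standardized sources and outputs, the rows $c_k$ of $\mathbf C$ are unit vectors. We must prove

$$|\det\mathbf C|\le\exp\Big[\sum_jG(S_j)-\sum_kG(Y_k)\Big].\tag{9}$$

A row with $G(Y_k)>0$ is simple or mixed. Let $a_k$ be its approximating vector, and let $g_k\ge G(Y_k)$ be the value $G_t$ of the corresponding type. Let $m$ be the number of mixed rows, and let $J$ be the set of columns in which their vectors $a_k$ are nonzero. Then $|J|\le m/\tau$.

If several simple rows point to the same column, keep one of them. Subtract it, with the appropriate sign, from the others, whose lengths become at most $2\delta$. Let $I$ consist of the mixed rows and of the kept simple rows pointing into $J$. Each row outside $I$ is of one of three sorts:

- a row with $G(Y_k)=0$, of length $1=e^{-G(Y_k)}$;
- a shortened row, of length at most $e^{-G(Y_k)}$;
- a kept simple row pointing to its own column $j\notin J$, of length $1\le e^{G(S_j)-G(Y_k)}$.

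Write $\mathrm{vol}$ for the volume spanned by a set of vectors. By Hadamard's inequality, and since $G\ge0$, it remains to show that

$$\mathrm{vol}(c_k:k\in I)\le\Gamma,\qquad\Gamma=\exp\Big[\sum_{j\in J}G(S_j)-\sum_{k\in I}g_k\Big].$$

For $j\in J$ we have $q(\bar S_j)=e^{-G(S_j)}$. For $k\in I$, the sum $\sum_ja_{kj}\bar S_j$ belongs to $\mathcal T$, and its $q$-value is $e^{-g_k}$. Let $U\subset I$ and $V\subset J$ have the same size, and let $U$ contain $m(U)$ mixed rows. Then (7) gives

$$|\det\mathbf a_{UV}|\le\theta^{m(U)}\exp\Big[\sum_{j\in V}G(S_j)-\sum_{k\in U}g_k\Big].$$

Write $c_k=a_k+(c_k-a_k)$ and expand the exterior product of the rows. We obtain

$$\mathrm{vol}(c_k:k\in I)\le\sum_{|U|=|V|}\delta^{|I\setminus U|}|\det\mathbf a_{UV}|\le\Gamma\sum_{U,V}\theta^{m(U)}\eta^{|I\setminus U|}\eta^{|J\setminus V|}.$$

The last sum, taken over all subsets $U$ and $V$, equals $(\theta+\eta)^m(1+\eta)^{|I|-m+|J|}$. Since $|I|-m\le|J|\le m/\tau$, it is at most 1. This proves (9).

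*Step 6: discrimination.* Let $Q_h(Y)=\exp h(Y+\sigma(Y)Z)$, where $h$ is the entropy and $Z$ is an independent standard Gaussian variable. By the entropy power inequality [5], $Q_h$ is superadditive, with equality only for two Gaussian variables. By [1, Proposition 2.1] it is a discriminating universal contrast. It is also continuous: along a convergent sequence, the smoothed densities converge pointwise, are uniformly bounded, and have bounded second moments. For small $\alpha>0$, the functional $Q=Q_0^{1-\alpha}Q_h^\alpha$ satisfies (a). ∎

### 2.4. Sharpness of the converse

**Proposition 2.5** *The following hold with continuous discriminating contrasts on $\mathcal M$.*

1. *For each $n$, the constant $c_n$ in (4) cannot be lowered, even for universal contrasts.*
2. *The constant $e$ in (6) cannot be replaced by a number less than 2.*
3. *For each finite $K$, no constant can replace $e$ in (6) for all $K$-contrasts.*
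4. *For each finite $K\ge2$, some $K$-contrast is not a $(K+1)$-contrast.*

By Proposition 2.4, it suffices to exhibit suitable $\mathcal T$ and $q$. This is done in examples 1–4 below.

Let $\omega_1,\dots,\omega_n>0$ be rationally independent, and let $p_1,\dots,p_n$ be distinct numbers in $(1/4,1/2)$. We use independent variables $\xi_i$ of one of two kinds. In the *symmetric case*, $\xi_i$ takes the values $-\omega_i,0,\omega_i$ with probabilities $p_i,1-2p_i,p_i$. In the *skew case*, it takes the values $0,\omega_i$ with probabilities $1-p_i,p_i$. The $\xi_i$ have distinct types, and their generating polynomials are irreducible over the reals.

A factor of a sum of distinct $\pm\xi_i$ is supported, after translation, on the group generated by the $\omega_i$. Its generating function is thus a Laurent polynomial in $n$ variables. By unique factorization, every decomposition of such a sum into independent terms is, up to translations, a partition of its terms.

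Write $T_I=\sum_{i\in I}\xi_i$ for nonempty $I$. These sums have distinct types. In examples 1–3, $\mathcal T$ is the union of these types. In condition (b) we may rescale so that $S_j$ and $Y_k$ are distributed as $T_{J_j}$ and $T_{I_k}$, up to translation. Then $c_{kj}\in\{0,\pm1\}$ in the symmetric case, and $c_{kj}\in\{0,1\}$ in the skew case. In row $k$, the sets $J_j$ with $c_{kj}\ne0$ partition $I_k$.

We shall use a classical fact. A matrix with entries $0,\pm1$, having at most one $+1$ and at most one $-1$ in each row, has all its minors equal to $0$ or $\pm1$.

**Examples**

- **1:** In the symmetric case, let $q(T_I)=2^{-\min I}$. Then $\sum q^2(\xi_i)=c_n\,q^2(\sum\xi_i)$.

  To check (b) with $K=\infty$, give row $k$ the level $\min I_k$ and column $j$ the level $\min J_j$. The matrix in (b), and every submatrix of it, has the following property. In a row of level $i$, the entries in columns of level $l$ vanish if $l<i$, and have $\ell^1$ norm at most $2^{i-l}$ if $l\ge i$. We show by induction on the size that a square matrix with this property has determinant of modulus at most 1.

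  Let $l$ be the lowest column level. Rows of lower level may be reassigned level $l$. The modulus of the determinant is convex in each row. So we may assume that each row of level $l$ has exactly one nonzero entry, equal to $\pm1$, in the columns of level $l$.

  If one of these columns is zero, we are done. Otherwise choose a pivot in each of them and clear the rest of the column. A modified row has norm at most $2\cdot2^{l-l'}$ in the columns of level $l'>l$, so it may be given level $l+1$. Deleting the pivot rows and columns leaves a smaller matrix with the same property and the same determinant, up to sign.

- **2:** In the skew case with $n=2$, let $q(\xi_1)=q(\xi_2)=q(\xi_1+\xi_2)=1$. Change the signs of the columns with $J_j=\{2\}$. The classical fact then gives (b) with $K=\infty$. Here $q^2(\xi_1)+q^2(\xi_2)=2q^2(\xi_1+\xi_2)$.

- **3:** In the skew case, let $q(T_I)=|I|^\beta$. We show that (b) holds for some $\beta\in(0,1/2)$ depending only on $K$. This suffices, because $\sum q^2(\xi_i)/q^2(\sum\xi_i)=n^{1-2\beta}$ is unbounded in $n$.

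  Let $\mathbf F$ be a nonsingular submatrix of $[c_{kj}]$ of order at most $K$. Put
  $$m_j=|J_j|,\qquad s_k=\sum_jF_{kj}m_j\le|I_k|,\qquad\Lambda=\prod s_k\Big/\prod m_j.$$
  It is enough to show that $|\det\mathbf F|\le\Lambda^\beta$. The matrix $\mathbf H=[(F_{kj}m_j/s_k)^{1/2}]$ has nonnegative unit rows, and $|\det\mathbf H|=|\det\mathbf F|\Lambda^{-1/2}$. Hence $\Lambda\ge(\det\mathbf F)^2$, which settles the case $|\det\mathbf F|=1$.

  If $|\det\mathbf F|\ge2$, then for every permutation $\pi$ we have $\prod_kH_{k\pi(k)}\le\Lambda^{-1/2}\le1/2$. A matrix with nonnegative unit rows and determinant $\pm1$ is a permutation matrix. By compactness, $|\det\mathbf H|\le\kappa$ for some $\kappa<1$ depending only on $K$. Since $|\det\mathbf F|\le K!$, any $\beta<1/2$ with $(K!)^{1/(2\beta)-1}\le1/\kappa$ gives
  $$\Lambda^{1/2}\ge|\det\mathbf F|/\kappa\ge|\det\mathbf F|^{1/(2\beta)}.$$

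- **4:** In the skew case with $n=K+1$, let $\mathcal T$ consist of the types of the $\xi_i$ and of
  $$\xi_1-\xi_2,\quad\dots,\quad\xi_{n-1}-\xi_n,\quad\xi_n+\xi_1.$$
  Give all these variables the value $q=1$. The displayed outputs have determinant 2, so (2) fails for $K+1$ sources when $Q$ is close to $q$.

  For (b), rescale the sources and outputs to be among these variables. A minor of order at most $K$ has no column distributed as $\xi_{i_0}$, for some $i_0$. Change the signs of the columns distributed as $\xi_i$ with $i>i_0$. Every row with two nonzero entries now has opposite signs, and the classical fact applies. ∎

Superadditivity implies that $Q/\sigma$ is never smaller for a mixture than for all its sources. This is the principle behind extracting one source at a time [3, 9]. Example 2 shows that a contrast need not obey it. If $\xi_1$ and $\xi_2$ have nearly equal variances, then $Q/\sigma$ for their sum is about $1/\sqrt2$ times its value for either source, although (1) is discriminating. Propositions 2.1 and 2.2 bound how far this can go.

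## 3. THE CONVERSE FOR CONVOLUTIVE MIXTURES

Suppose now that the sources are linear processes. Let $S_1(\cdot),\dots,S_K(\cdot)$ be the independent i.i.d. sequences driving them, with marginals in $\mathcal M$. The outputs are $\mathbf Y=\mathbf C\star\mathbf S$. We assume that $\mathbf C(\cdot)$ is summable and that $\hat{\mathbf C}(\lambda)=\sum_l\mathbf C(l)e^{il\lambda}$ is invertible for all $\lambda$. The separation-deconvolution criterion of [1] is a contrast when

$$\sum_k\log Q[Y_k(0)]-\int_0^{2\pi}\log|\det\hat{\mathbf C}(\lambda)|\,\frac{d\lambda}{2\pi}\ge\sum_j\log Q[S_j(0)].\tag{10}$$

In [1] this is derived from superadditivity. The exact condition is weaker.

**Proposition 3.1** *A positive functional $Q$ of class II on $\mathcal M$ satisfies (10), for all $K$ and all such sources and filters, if and only if it is a universal contrast.*

*Proof.* Instantaneous mixtures are a special case, which gives necessity.

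For sufficiency, truncate the filter to $|l|\le L$, with $L$ large enough to preserve invertibility. By (3) this does not increase the $Q[Y_k(0)]$. For $N>2L$, circular convolution of period $N$ with the truncated filter is an instantaneous mixture of $NK$ independent sources. Its outputs have the same marginals as the truncated outputs. Its determinant is $\prod_{m=1}^N\det\hat{\mathbf C}_L(2\pi m/N)$, where $\hat{\mathbf C}_L$ is the truncated transfer function. Apply (2), take logarithms and divide by $N$. Letting $N\to\infty$ and then $L\to\infty$ gives (10). ∎

Thus (4) and (6) are also necessary conditions here, and examples 1 and 2 still apply. For the filtering of a single symmetric sequence, the converse even holds without any loss.

**Proposition 3.2** *Let $Q$ be a universal contrast on $\mathcal M$, and let $S(\cdot)$ be i.i.d. with marginal in $\mathcal M$. If this marginal is symmetric, then for $(a_1,\dots,a_n)\ne0$,*

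$$Q^2\Big[\sum_la_lS(l)\Big]\ge Q^2[S(0)]\sum_la_l^2.$$

*Without symmetry, $Q[S(0)+S(1)]\ge2^{1/3}Q[S(0)]$, and the constant $2^{1/3}$ is best possible.*

*Proof.* We use the classical orthogonal designs [10]

$$\mathbf M_1=(a_1),\qquad\mathbf M_{l+1}=\begin{pmatrix}\mathbf M_l&a_{l+1}\mathbf I\\-a_{l+1}\mathbf I&\mathbf M_l^{\mathrm T}\end{pmatrix}.$$

By induction, $\mathbf M_n\mathbf M_n^{\mathrm T}=(\sum a_l^2)\mathbf I$, and each row and column contains each $a_l$ once, up to sign, the other entries being zero. Applying (2) with $\mathbf C=\mathbf M_n$ gives the first claim.

For the second, the three pairwise sums of $S(0),S(1),S(2)$ have determinant of modulus 2. So (2) gives the inequality.

For sharpness, let $\xi,\xi'$ be independent copies of a skew two-point variable. Apply Proposition 2.4 to the types of $\xi$ and $\xi+\xi'$, with $q(\xi)=1$ and $q(\xi+\xi')=2^{1/3}$. After rescaling, $[c_{kj}]$ is a 0–1 matrix with at most two ones in each row. In a nonzero minor, expand along rows or columns having a single one for as long as possible. What remains, if anything, is the incidence matrix of a disjoint union of odd cycles. Each cycle contributes a factor $\pm2$ and uses at least three mixed rows. Hence (b) holds with $K=\infty$. ∎
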